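# Sharper Bounds for Online Routing and Fair Allocation in Terms of Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online routing of unit demands in a network with $n$ vertices, $m$ edges and arbitrary integer capacities, given a bound $L$ on the number of edges in an allowed path. Buchbinder and Naor showed how to route at least the optimal number of requests with load $O(\log n)$. To obtain fairness they pay this load at each of $\log U$ scalings of the capacities, where $U$ is the scaling at which all requests fit.

We design a deterministic primal-dual algorithm that matches the optimum at all scalings simultaneously, with total load $O(\log m+\log 2L\log 2U)$. At a single scaling its load is $\log_2 m+O(\sqrt{\log m\log 2L})$, so the leading constant is optimal for deterministic algorithms when $L=m^{o(1)}$. For fixed routes we reduce the load to $2\log_2L+3$, independently of the size of the network.

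We also prove matching lower bounds. In the weight model of Goel, Meyerson and Plotkin, the best coordinate-wise competitive ratio of a deterministic single-path algorithm is $\Theta(\log m+\log 2L\log 2U)$. The previous bounds were $\Omega(\log n+\log U)$ and $O(\log n\log U)$.

## 1 Introduction

An online allocation algorithm must commit resources to a client before it sees the later clients. If it is to serve as many clients as an offline optimum, it needs additional capacity. Fairness asks for more: the algorithm must serve as many clients as the optimum at every quality of service at once. We ask how much capacity this takes, and show that much of it can be shared among the different qualities of service. We use the language of routing. Our algorithms treat a path only as a set of at most $L$ resources, so they apply to general packing problems as well.

### 1.1 Routing

Let $G=(V,E)$ be a directed or undirected graph, possibly with parallel edges, with $|V|=n$, $|E|=m\ge 2$ and positive integer capacities $u(e)$. Requests arrive online. A request $r$ asks for one unit of bandwidth and has a nonempty set $\mathbb P(r)$ of allowed simple paths. Each allowed path has between $1$ and $L$ edges, and $L\le m$ is known in advance. Taking $L=\min\{n,m\}$ covers all instances. Logarithms are to base 2, and earlier bounds stated in terms of $n$ refer to simple graphs.

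The *load* of an edge is the bandwidth crossing it divided by its capacity. Let $\mathrm{OPT}(t)$ be the maximum total bandwidth of a splittable routing when all capacities are multiplied by $t$ and each request receives at most one unit. Let $U$ be the least $t\ge1$ for which $\mathrm{OPT}(t)$ equals the number of requests. Our algorithms do not know $U$. An algorithm is *$(c_1,c_2)$-competitive* if it routes bandwidth at least $\mathrm{OPT}(1)/c_1$ with load at most $c_2$.

A feasible allocation is *$\gamma$-coordinate-wise competitive* [8] if, for every $k$, its $k$th largest bandwidth is at least $1/\gamma$ times the $k$th largest bandwidth of any feasible splittable routing. There are two online models [7]. In the *bandwidth model*, a request irrevocably receives a path $P(r)$ and a bandwidth $b(r)$. In the *weight model*, it receives a path and a weight $w(r)>0$. Its bandwidth is then
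$$b(r)=\min\Big\{1,\ \min_{e\in P(r)}\frac{u(e)\,w(r)}{W(e)}\Big\},$$
where $W(e)$ is the current total weight on $e$. Routes are *fixed* if every request has one allowed path.

**Previous Work:** Exponential edge prices were used by Aspnes et al. [1] to minimize load, and by Awerbuch, Azar and Plotkin [2] to maximize throughput. The work closest to ours is that of Buchbinder and Naor [5], whose main theorem is a $(1,O(\log n))$-competitive algorithm. Running a copy of it for each scaling $1,2,4,\dots$ gives coordinate-wise ratios $O(\log n\log U)$ with weights and $O(\frac1\theta\log n\log U(\log\log U)^{1+\theta})$ with bandwidths, improving on Goel, Meyerson and Plotkin [7]. We know of no later improvement of these bounds.

For the bandwidth model, [5] also gives a lower bound of $\Omega(\log n\log U)$. For the weight model, the known lower bounds are $\Omega(\log n+\log U)$ in general and $\Omega(\log U)$ for fixed routes [7, 10].

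Even and Medina [6] gave a $(2,\log(1+3L))$-competitive algorithm. It does not suffice for coordinate-wise fairness, where even the smallest coordinate counts. For fractional assignment to single resources, Banerjee, Deo-Campo Vuong and Kleinberg [4] recently proved that water-filling is minimax optimal for a wide class of objectives. Their objectives concern the loads of the resources, rather than the bandwidths of the requests.

### 1.2 Results

A *scaled routing* assigns to every request a path $P(r)\in\mathbb P(r)$ and a real *scale* $\sigma(r)\ge1$. It is *exact* if, for every real $t\ge1$, at least $\mathrm{OPT}(t)$ requests have scale at most $t$. The *load of the window* $[t,t']$ is the maximum edge load when each request with $t\le\sigma(r)\le t'$ receives bandwidth $1/\sigma(r)$ and the others receive nothing.

Our main result (Theorem 2.3) is a deterministic online algorithm that maintains an exact scaled routing. For any chosen $\eta\in(0,1]$, every window $[t,t']$ has load at most
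$$(1+\eta)^2\log m+O\Big(\frac{\log 2L}{\eta}+\frac{\log 2L}{\eta^2}\log\frac{t'}{t}\Big).$$
The window $[1,1]$ alone implies the main theorem of [5]. For longer windows, the method of [5] pays $O(\log n)$ for every doubling of the scale. We pay for the size of the network only once.

**Application 1: optimal throughput with small load.** We obtain a $(1,\log m+O(\sqrt{\log m\log 2L}))$-competitive algorithm, against a deterministic lower bound of $\lfloor\log m\rfloor+1$. For fixed routes a separate algorithm is $(1,2\log L+3)$-competitive.

**Application 2: coordinate-wise competitiveness.** Figure 1 lists our bounds. For example, if $L$ is constant and $U=n^{\Theta(1)}$, the ratio in the weight model drops from $O(\log^2n)$ to $O(\log n)$.

| Problem | Previous upper bound [5] | This work |
|---|---|---|
| Load at optimal throughput | $O(\log n)$ | $\log m+O(\sqrt{\log m\log 2L})$ |
| The same, fixed routes | $O(\log n)$ | $2\log L+3$ |
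| Weights | $O(\log n\log U)$ | $\Theta(\log m+\log2L\log2U)$ |
| Weights, fixed routes, $U\ge L$ | $O(\log n+\log n\log\frac U{\log n})$ | $\Theta(\log 2L\log 2U)$ |
| Bandwidths | $O(\phi\log n\log U)$ | $O(\phi\,(\log m+\log 2L\log 2U))$ |

*Figure 1. Bounds for deterministic single-path algorithms. Here $\phi=\frac1\theta(\log\log 4U)^{1+\theta}$ for any $\theta\in(0,1]$.*

**Lower bounds.** When $L=m^{\Omega(1)}$, our upper bounds do not improve the order of those in [5]. Section 4 shows that in the weight model this is unavoidable for deterministic single-path algorithms. In particular, it raises the lower bound in terms of $n$ and $U$ from $\Omega(\log n+\log U)$ to the tight $\Omega(\log n\log U)$.

## 2 A Generic Algorithm for All Scales

The value $\mathrm{OPT}(t)$ is the optimum of the dual program in Figure 2. By weak duality, it is at most the cost of any feasible primal solution. We write $X(P)=\sum_{e\in P}X(e)$. As in [5], we assume an oracle that returns a shortest allowed path under given edge lengths.

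| Primal | Dual |
|---|---|
| Minimize $t\sum_e u(e)X(e)+\sum_rZ(r)$ | Maximize $\sum_r\sum_{P\in\mathbb P(r)}f(r,P)$ |
| $X(P)+Z(r)\ge1$ for all $r$ and $P\in\mathbb P(r)$ | $\sum_Pf(r,P)\le1$ for all $r$ |
| | $\sum_r\sum_{P\ni e}f(r,P)\le t\,u(e)$ for all $e$ |

*Figure 2. The linear programs at scale $t$. All variables are nonnegative.*

### 2.1 Earlier Primal-Dual Algorithms

We first describe the ideas we borrow. The basic rule of [2, 5], used with a length bound in [6], accepts a request if it has a path of price less than 1, and then raises the prices on that path exponentially. With an additive term $\epsilon/L$ in the update, the load is $O(\log(2L/\epsilon))$, and the optimum exceeds the number of accepted requests by at most an $\epsilon$ fraction. The generic algorithm of [5] removes the shortfall by accepting some extra requests, and it disregards edges whose capacity is too small to matter. We use both ideas, as well as the practice of passing rejected requests to further copies of the network.

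Our copies, called *layers*, are not tied to particular scales. A layer raises its scale slowly as its number of requests grows, and it never resets its prices. It therefore contributes a bounded load over all scales together. The requests it accepted at much smaller scales are so few that the next layer makes up for them.

### 2.2 The New Generic Algorithm

Fix $\eta\in(0,1]$ and set
$$M=(16L)^{1/\eta},\qquad \epsilon=\frac1{7M},\qquad \delta=\frac{\log(1+\eta)}{\log 7M}.$$
Then $M\ge16$, $\ \epsilon^{\delta}=1/(1+\eta)$, and $\eta/(2\log M)\le\delta\le1/2$. Comparison with an integral gives, for all real $y\ge0$,
$$\sum_{1\le k\le y}(y/k)^\delta\le \frac y{1-\delta}\le 2y. \tag{1}$$

Let $J$ be the least integer with $\epsilon M^J\ge m\max_eu(e)$. There is a layer for every integer $j\le J$, including the negative ones. The *quota* of layer $j$ at scale $t$ is
$$A_j(t)=M^j\,t^{1/\delta}.$$
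The layer stores prices $x_j(e)$ and the number $k_j$ of requests it has accepted. Its *current scale* is
$$s_j=\max\Big\{1,\ \big((k_j+\epsilon)/M^j\big)^{\delta}\Big\}.$$
Thus, for $t\ge1$,
$$s_j\le t\iff k_j+\epsilon\le A_j(t). \tag{2}$$
An edge $e$ is *closed* in layer $j$ if $m\,u(e)\le\epsilon A_j(s_j)/s_j$. Since $A_j(s)/s$ increases with $s$, a closed edge stays closed. A path is *open* if it has no closed edge.

> **Cascade:** Initially all $x_j(e)$ and $k_j$ are zero.
> When a request $r$ arrives, try the layers $j=J,J-1,\dots$ in this order:
>
> 1. If no open path $P\in\mathbb P(r)$ has $x_j(P)<1$, pass to the next layer.
> 2. Otherwise, let $P$ be a shortest open path in $\mathbb P(r)$ with respect to $x_j$.
>    - (a) Route $r$ on $P$ and set $\sigma(r)\leftarrow s_j$.
>    - (b) For each $e\in P$, set $x_j(e)\leftarrow x_j(e)+\dfrac{x_j(e)+\epsilon/L}{(1+\eta)\,\sigma(r)\,u(e)}$.
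>    - (c) Set $k_j\leftarrow k_j+1$ and stop.

All edges are closed in layer $J$, so $k_J=0$ and $s_J=1$ throughout. At the other end, a layer with $A_j(s_j)\le1$ has $k_j=0$ by (2), zero prices and no closed edge. It therefore accepts the next request that reaches it. Every empty layer $j\le0$ is of this kind. Hence the $i$th request is accepted after at most $J+i$ oracle calls.

**Lemma 2.1.** *The scaled routing of Cascade is exact at all times.*

*Proof.* Fix a time and a real $t\ge1$. We have $s_J=1$, and $s_j\to\infty$ as $j\to-\infty$. Let $j-1$ be the largest index of a layer whose current scale exceeds $t$. Put $A=A_j(t)$, and let $N$ be the number of requests accepted by layers $J,\dots,j$. All these requests have scale at most $t$.

If $A\le1$, then $A_j(s_j)\le1$ has held at all times, so no request has reached layer $j$. Then $N$ counts all requests and we are done. Assume from now on that $A>1$.

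Number the requests accepted by layer $j$ as $k=0,\dots,k_j-1$, and note that $k_j\le A$. Let $\alpha_k<1$ be the price of the path of request $k$ just before its acceptance, and let $\sigma_k$ be its scale. Define a primal solution as follows.

- Set $X(e)=x_j(e)+1$ if $e$ is now closed in layer $j$, and $X(e)=x_j(e)$ otherwise.
- Set $Z=1$ for the requests of layers above $j$, set $Z=1-\alpha_k$ for request $k$ of layer $j$, and set $Z=0$ for all other requests.

This solution is feasible. A path with a closed edge has $X(P)\ge1$. Any other path has always been open in layer $j$. If it is allowed for request $k$, its price was at least $\alpha_k$. If it is allowed for a request that layer $j$ passed on, its price was at least 1. Prices never decrease.

The added ones on closed edges cost at most $t\,\epsilon A_j(s_j)/s_j\le\epsilon A$ in total. Request $k$ raised $t\sum_eu(e)x_j(e)$ by at most $\beta_k(\alpha_k+\epsilon)$, where
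$$\beta_k=\frac{t}{(1+\eta)\sigma_k}\le\Big(\frac{\epsilon A}{k+\epsilon}\Big)^{\delta}.$$
Weak duality now gives
$$\mathrm{OPT}(t)\le N+\epsilon A+\sum_{k=0}^{k_j-1}\big[(\beta_k-1)\alpha_k+\epsilon\beta_k\big].$$
The term $k=0$ has $\alpha_0=0$, so it is at most $\epsilon A^\delta\le\epsilon A$. For $k\ge1$, the inequality $\beta_k>1$ implies $k\le\epsilon A$. Hence, by (1),
$$\sum_{k\ge1}(\beta_k-1)\alpha_k\le\sum_{1\le k\le\epsilon A}\Big(\frac{\epsilon A}k\Big)^\delta\le2\epsilon A,\qquad \epsilon\sum_{k\ge1}\beta_k\le\epsilon\sum_{1\le k\le A}\Big(\frac Ak\Big)^\delta\le2\epsilon A.$$
Therefore $\mathrm{OPT}(t)\le N+6\epsilon A$.

Layer $j-1$ supplies the missing requests. Its quota at scale $t$ is $A/M=7\epsilon A$. Let $g$ be the least nonnegative integer with $g+\epsilon>7\epsilon A$. Since $s_{j-1}>t$, (2) shows that the layer has accepted at least $g$ requests, and that its first $g$ requests have scale at most $t$. Finally, $g>7\epsilon A-\epsilon\ge6\epsilon A$. ∎

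**Lemma 2.2.** *If every request $r$ receives bandwidth $1/\sigma(r)$, then each layer contributes at most $(1+\eta)^2\log M$ to the load of any edge.*

*Proof.* The quantity $x_j(e)+\epsilon/L$ starts at $\epsilon/L$. A request routed through $e$ in layer $j$ multiplies it by $1+y$, where $y=1/((1+\eta)\sigma(r)u(e))\le1$. This factor lies between $2^y$ and $2$. Before each such update we have $x_j(e)<1$. The product of the factors is thus at most $2(L/\epsilon+1)\le16LM=M^{1+\eta}$. So the values $y$ sum to at most $(1+\eta)\log M$. ∎

**Theorem 2.3.** *Cascade maintains an exact scaled routing in which, for all $1\le t\le t'$, the window $[t,t']$ has load at most*
$$(1+\eta)^2\left[\log m+\frac{\log 16L}{\eta}\Big(5+\frac2\eta\log\frac{t'}t\Big)\right]+2.$$

*Proof.* Exactness is Lemma 2.1. Fix an edge $e$ and divide the layers into three groups.

*Layers with $\epsilon A_j(t)/t\ge m\,u(e)$.* In these layers $e$ is closed whenever $s_j\ge t$. They contribute nothing to the window.

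*Layers with $A_j(t')/t'\le\epsilon\,u(e)$.* Write $A=A_j(t')$ and number the requests of the layer from 0. If request $k$ has scale at most $t'$, then $k+\epsilon\le A$, and its bandwidth is at most $(A/(k+\epsilon))^\delta/t'$. If any such request exists, then $A/\epsilon\ge1$. By (1), their total bandwidth is then at most $(A/\epsilon+2A)/t'$. The quotas form a geometric sequence with ratio $M$, so these layers together contribute load at most $(1+2\epsilon)\frac M{M-1}\le2$.

*The remaining layers.* These satisfy
$$\epsilon\,u(e)\,(t')^{1-1/\delta}<M^j<\epsilon^{-1}m\,u(e)\,t^{1-1/\delta}.$$
Since $\epsilon^{-2}\le M^4$ and $\delta\log M\ge\eta/2$, their number is at most
$$1+\log_M\big(m\,\epsilon^{-2}(t'/t)^{1/\delta}\big)\le\frac{\log m}{\log M}+5+\frac2\eta\log\frac{t'}t.$$
Apply Lemma 2.2 to each of them, and recall that $\log M=(\log16L)/\eta$. ∎

### 2.3 Fixed Routes

For fixed routes the dependence on $m$ can be removed. Let $h(e)$ be the number of accepted requests that use $e$, and define
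$$y(e)=\frac1L\Big(1+\frac1{2u(e)}\Big)^{\max\{0,\,h(e)-2u(e)\}},\qquad x(e)=\begin{cases}y(e)&\text{if }h(e)\ge2u(e),\\0&\text{otherwise.}\end{cases}$$

> **Fixed:** Accept a request with route $P$ if and only if $x(P)<1$.

**Theorem 2.4.** *For fixed routes, Fixed is $(1,2\log L+3)$-competitive. Moreover, an exact scaled routing can be maintained online in which every window $[t,t']$ has load at most $(4\log L+6)\log(2t'/t)$.*

*Proof.* A request is accepted through $e$ only if $x(e)<1$, which implies $h(e)\le2u(e)(1+\log L)$. This proves the load bound.

Fix a time and let $H=\{e:x(e)>0\}$. For an accepted request $r$, let $y_r(e)$ be the value of $y(e)$ just before its acceptance. For $e\in H$,
$$u(e)x(e)=\tfrac12\sum_{r\text{ accepted},\ e\in P(r)}y_r(e).$$
Indeed, both sides equal $u(e)/L$ when $h(e)=2u(e)$, and each later request adds $y_r(e)/2$ to both.

Let $c(r)=\frac12\sum_{e\in P(r)\cap H}y_r(e)$. Since $y\le x+1/L$ always holds and $r$ was accepted, $c(r)\le1$. Since $y$ never decreases, $c(r)\le x(P(r))$. Set $X=x$, with $Z(r)=1-c(r)$ for accepted requests and $Z(r)=0$ for rejected ones. This is a feasible primal solution. Its cost at $t=1$ equals the number of accepted requests, which proves the first assertion.

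For the second, we use levels as in [5]. Level $\ell=0,1,\dots$ runs Fixed with capacities $2^{\ell+1}u$ on the requests rejected by all lower levels, and gives scale $2^\ell$ to those it accepts. Let $2^\ell\le t<2^{\ell+1}$. Then $\mathrm{OPT}(t)$ is at most the number of requests accepted below level $\ell$, plus the optimum for the requests offered to level $\ell$. This gives exactness. Each level contributes load at most $2(2\log L+3)$, and the window contains at most $\log(2t'/t)$ levels. ∎

## 3 Applications of the Generic Algorithm

### 3.1 Optimal Throughput with Small Load

> **Algorithm:** Simulate Cascade with $\eta=\min\{1,\sqrt{\log 2L/\log m}\}$. Accept exactly the requests of scale 1, on the paths that Cascade chooses.

**Theorem 3.1.** *The algorithm is $(1,\log m+O(\sqrt{\log m\log 2L}))$-competitive with respect to splittable routings.*

*Proof.* Apply Theorem 2.3 with $t=t'=1$. The load is at most $\log m+3\eta\log m+20\log(16L)/\eta+2$. Since $L\le m$, this has the stated form. ∎

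**Lower bounds:** We recall two standard examples. The first is due to Azar, Naor and Rom [3]. Take $2^k$ parallel unit edges, where $k=\lfloor\log m\rfloor$. Pair them, and issue for each pair a request that may use either edge. Repeat on the edges the algorithm chose, and finish with one request on the last remaining edge. All requests fit offline, so all must be accepted, and the last edge carries $k+1$ of them. Thus Theorem 3.1 has the optimal deterministic leading constant when $L=m^{o(1)}$.

The second follows [2]. On a line of $L=2^d$ unit edges, issue $2^j$ disjoint intervals of length $L/2^j$ in round $j=0,\dots,d$. To match the optimum, an algorithm must accept its $k$th request by round $\lceil\log k\rceil$, for every $k\le L$. That request has length at least $L/(2k)$, so the average load is at least $\frac12\ln L$. Thus the load of Fixed has the optimal order.

### 3.2 Coordinate-wise Competitiveness: Assigning Bandwidth

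Both fairness applications use the following observation, which underlies the constructions of [5, 7].

**Lemma 3.2.** *In an exact scaled routing all scales are at most $U$. A feasible allocation with $b(r)\ge1/(\gamma\sigma(r))$ for all $r$ is $\gamma$-coordinate-wise competitive.*

*Proof.* The first claim is exactness at $t=U$. Suppose some feasible routing gives $k$ requests bandwidth at least $b\in(0,1]$. Then $\mathrm{OPT}(1/b)\ge k$. So at least $k$ requests have scale at most $1/b$, and each receives at least $b/\gamma$. ∎

Let $D=\max\{1,\log m/\log2L\}$. By Theorem 2.3 with $\eta=1$, every window $[2^{hD},2^{(h+1)D}]$ has load at most an explicit $\Gamma=O(D\log2L)$, where $\Gamma\ge1$. For $\theta\in(0,1]$ and integers $h\ge0$, let
$$p_h=\frac{\theta}{2(h+2)\log^{1+\theta}(h+2)}.$$
The integral test gives $\sum_hp_h\le1$.

> **Algorithm:** Route $r$ by Cascade with $\eta=1$. Give it bandwidth $p_h/(\Gamma\sigma(r))$, where $h=\lfloor\log\sigma(r)/D\rfloor$.

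**Theorem 3.3.** *The allocation is feasible, and its coordinate-wise ratio is*
$$O\Big(\tfrac1\theta\,(\log m+\log2L\log2U)\,(\log\log4U)^{1+\theta}\Big).$$

*Proof.* The requests with a given $h$ contribute load at most $p_h$, so the allocation is feasible. By Lemma 3.2, only values $h\le(\log U)/D$ occur, and the ratio is at most the largest $\Gamma/p_h$ among them. This is $O(\frac1\theta(D+\log U)\log2L\cdot\log^{1+\theta}(2+\log U))$. ∎

### 3.3 Coordinate-wise Competitiveness: Assigning Weights

> **Algorithm:** Route $r$ by Cascade with $\eta=1$, or by the scaled routing of Theorem 2.4 if routes are fixed. Give it weight $1/\sigma(r)$.

**Theorem 3.4.** *The coordinate-wise ratio is $O(\log m+\log2L\log2U)$ in general, and $O(\log2L\log2U)$ for fixed routes.*

*Proof.* Let $\gamma\ge1$ be the bound on the load of the window $[1,U]$ from Theorem 2.3 or 2.4. This window contains all requests, so $W(e)\le\gamma u(e)$ for every $e$. Hence $b(r)\ge1/(\gamma\sigma(r))$, and Lemma 3.2 applies. ∎

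**Remark 3.5.** The theorem can help even when all paths are allowed. By the shortening lemma of Kolman and Scheideler [9], in an undirected network of flow number $F$, half of each commodity of a feasible flow can be feasibly routed on paths of length at most $4F$. Restricting our algorithm to these paths therefore loses only a constant factor. Bounded-degree expanders with unit capacities have $F=O(\log n)$ [9], so on them the ratio is $O(\log n+\log\log n\log2U)$.

## 4 Lower Bounds for the Weight Model

In this section $L$, $m$ and $U$ are upper bounds on the parameters of the instance, and the algorithm may know them.

**Theorem 4.1.** *Let $L,U\ge1$ and $m\ge2L$ be integers. In the weight model, every deterministic single-path algorithm has coordinate-wise ratio $\Omega(\log m+\log2L\log2U)$. For fixed routes, every deterministic algorithm has ratio $\Omega(\log2U\cdot\min\{\log2L,\log2U\})$.*

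By the proof of Theorem 3.4, it follows that Theorem 2.3 with $\eta=1$ is also optimal for the window $[1,U]$, up to a constant factor.

We describe instances by a set $R$ of unit-capacity edges, with arbitrary subsets of $R$ as routes. To realize them in a graph, place the edges of $R$ on a directed line and add a parallel bypass of very large capacity to each. A subset becomes the path that uses its own edges and bypasses the rest. This network has $|R|+1$ vertices, $2|R|$ edges and paths of length $|R|$. Subdividing the bypasses makes it simple and changes these numbers by constant factors.

### 4.1 Two Routes per Request

**Lemma 4.2.** *For integers $K,d\ge1$, every deterministic single-path algorithm has ratio $\gamma\ge Kd/240$ on instances with $|R|=2^{K+d}$ and $U\le2^K$.*

*Proof.* Let $R=[2^K]\times\{0,1\}^d$, and choose $c\in\{0,1\}^d$ uniformly at random. Let $C_i^h$ be the set of strings with prefix $c_1\cdots c_{i-1}h$. There are $d$ phases. In phase $i$, for each $j=0,\dots,K-1$, partition $[2^K]$ into intervals of length $2^j$ and issue $2^j$ requests per interval. A request $r$ with interval $I_r$ may use $I_r\times C_i^0$ or $I_r\times C_i^1$. We call these sides 0 and 1.

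Offline, we can route phase $i$ on side $1-c_i$. Different phases then use disjoint edges, and fewer than $2^{j+1}$ requests with $|I_r|\le2^j$ cross any edge. Hence $U\le2^K$. There are $d2^K$ requests of each length, so the algorithm's $(j+1)d2^K$ largest bandwidths are at least $2^{-j-1}/\gamma$. Multiplying over all ranks gives
$$\prod_rb(r)\ge\prod_r\frac1{2\gamma|I_r|}. \tag{3}$$

Put $\nu_r=1/(K|I_r|)$, and for $x\in[2^K]$ define
$$\Psi(x)=\sum_{r:\,x\in I_r}\nu_r\ln\frac{b(r)}{\nu_r}.$$
By (3), for every $c$ the average of $\Psi(x)$ over $x$ is at least $d\ln(K/(2\gamma))$. It therefore suffices to prove that
$$\mathbb E\,\Psi(x)\le d\ln(120/d)\quad\text{for every }x. \tag{4}$$

Fix $x$ and consider only requests with $x\in I_r$. In each phase their values $\nu_r$ sum to 1. Let $\xi>0$ be the least weight that the algorithm uses on any of our finitely many inputs. After phase $i$, all edges of $\{x\}\times C_i^h$ carry the same weight. Let $W_i^h$ be this weight plus $\xi$. Set $W_0=\xi$ and $W_i=W_i^{c_i}$, and define
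$$v_i=\ln\frac{W_i}{W_{i-1}},\qquad a_i=\frac12\sum_{h=0}^1\Big(1-\frac{W_{i-1}}{W_i^h}\Big)\in(0,1].$$
Let $q_i$ be the sum of $\nu_r$ over the requests of phase $i$ routed on side $c_i$, and let $Q_i=q_1+\dots+q_i$.

A request of phase $i$ on side $h$ has $b(r)\le2w(r)/W_i^h$, where the factor 2 accounts for $\xi$. These upper bounds sum to $4a_i$ over the phase. If $h=c_i$, then the route contains the edge $(x,c)$, and the bound improves to
$$b(r)\le\frac{2w(r)}{W_d}=\frac{2w(r)}{W_i^h}\exp\Big(-\sum_{i'>i}v_{i'}\Big).$$
Jensen's inequality within each phase gives
$$\Psi(x)\le\sum_{i=1}^d\Big(\ln4a_i-q_i\sum_{i'>i}v_{i'}\Big)=\sum_{i=1}^d\big(\ln4a_i-v_iQ_{i-1}\big).$$
The bits $c_1,\dots,c_{i-1}$ determine $a_i$ and $Q_{i-1}$. Conditioned on them, the mean of $v_i$ is at least $a_i$, because $\ln z\ge1-1/z$. Also, $\ln a-aQ\le-\ln(1+Q)$ for $0<a\le1$ and $Q\ge0$. Consequently
$$\mathbb E\,\Psi(x)\le\sum_{i=0}^{d-1}\big(\ln4-\mathbb E\ln(1+Q_i)\big).$$

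The process $Q_i-i/2$ is a martingale with increments in $[-\frac12,\frac12]$. For $i\ge1$, Chebyshev's inequality gives $\Pr[Q_i<i/4]\le4/i$, and so
$$\mathbb E\ln(1+Q_i)\ge(1-4/i)\ln(1+i/4)\ge\ln\frac{i+1}4-1.$$
The resulting bound also holds for $i=0$. Using $\ln d!\ge d\ln d-d$, we get $\mathbb E\,\Psi(x)\le d(\ln16+2-\ln d)$, which implies (4). ∎

### 4.2 Fixed Routes

In the weight model an algorithm can take bandwidth back from old requests by using larger weights. The next construction turns this ability against it. If future requests can force the weights to grow, then present requests need a reserve of bandwidth, and this forces still faster growth.

**Lemma 4.3.** *Let $S\ge2$ and $\lambda\ge34$ be integers, and let $d=16^S$. Every deterministic algorithm has ratio greater than $\lambda d^2/480$ on fixed-route instances with $|R|\le4^d$ and $U\le2^{\lambda d}$.*

*Proof.* Let $d_s=d/4^s$ and $\mu_s=2^{\lambda(d_1+\dots+d_s)}$, with $\mu_0=1$. Let $R=\prod_{s=1}^S[2^{4d_s}]$, so that $|R|\le2^{4d/3}$.

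For $1\le s\le S$, *stage* $s$ consists of the *rounds* $j=2d_s+1,\dots,4d_s$. Round $j$ cuts the $s$th coordinate into $2^j$ equal parts, and thereby cuts $R$ into $2^j$ *slabs*. It issues $\mu_s$ requests on each slab. An input starts with one request on all of $R$. It continues with an initial segment, possibly empty, of the rounds of each of the stages $S,S-1,\dots,1$, in this order. At most $1+\sum_s2d_s\mu_s\le d\,2^{\lambda d/3}\le2^{\lambda d}$ requests cross any edge of $R$.

Suppose an algorithm is $\gamma$-competitive for $\gamma=\lambda d^2/480$. For $Y\subseteq R$, let $g(Y)$ be the current average of $\ln W(e)$ over $e\in Y$. It is finite after the first request, and it never decreases. An *$s$-fiber* is a subset of $R$ obtained by fixing the coordinates $s+1,\dots,S$.

**Claim.** *Let $I$ be an input with no rounds from stages $1,\dots,s$. Appending the whole of stage $s$ to $I$ raises $g(F)$ by at least $5s$, for every $s$-fiber $F$.*

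We use induction on $s$. Stage 0 is empty by convention, so the case $s=0$ is trivial. Let $s\ge1$, and fix $I$ and $F$.

For a slab $Y$ of round $j$, let $w(Y)$ be the total weight of its $\mu_s$ requests. At the end of that round, define
$$p(Y)=w(Y)\exp(-g(Y\cap F)),\qquad a_j=2^{-j}\sum_Yp(Y).$$
Since $W(e)\ge w(Y)$ on $Y$, we have $a_j\le1$. During the round, $\ln W(e)$ rises by at least $w(Y)/W(e)$ for $e\in Y$, where $W(e)$ is taken at the end of the round. By convexity, the average rise on $Y\cap F$ is at least $p(Y)$. The slabs cut $F$ into equal parts. Hence the whole stage raises $g(F)$ by at least $\sum_ja_j$.

To bound this sum, fix a round $j$ and consider another input: $I$, then stage $s$ up to round $j$, and then all of stage $s-1$. The algorithm behaves identically through round $j$. Let $B$ be the final total bandwidth of the requests of stage $s$ on this input.

*An upper bound on $B$.* Let $Y$ be a slab of a round $i\le j$ of stage $s$. The set $Y\cap F$ is a disjoint union of $(s-1)$-fibers. By induction, stage $s-1$ raises $g(Y\cap F)$ by at least $5(s-1)$. The requests of $Y$ therefore end with total bandwidth at most $w(Y)/\max_{e\in Y}W(e)\le p(Y)\exp(-5(s-1))$. Thus
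$$B\le\exp(-5(s-1))\sum_{2d_s<i\le j}2^ia_i. \tag{5}$$

*A lower bound on $B$.* For each $k\le\mu_s$, it is feasible to give bandwidth $1/k$ to $k$ requests on every slab of round $j$. So the algorithm's $k2^j$ largest bandwidths are at least $1/(\gamma k)$. The number $N$ of requests in stage $s-1$ satisfies $N+1\le2^{17d_s}\mu_{s-1}$. Even if they hold the $N$ largest bandwidths, the other requests together hold at least
$$\sum_{k=N+1}^{\mu_s}\frac{2^j}{\gamma k}\ge\frac{2^j(\lambda-17)d_s\ln2}\gamma\ge\frac{2^j\lambda d_s}{3\gamma}=\frac{160\,d_s}{d^2}\,2^j.$$
Each request of $I$ covers at least a $2^{-d_s}$ fraction of $R$, so these requests together hold at most $2^{d_s}$. Since $d_s\ge\sqrt d\ge16$, we have $2^{d_s}\ge d_s^4\ge d^2$. As $j>2d_s$, it follows that $2^{d_s}\le2^j/d^2$. Therefore
$$B\ge\frac{80\,d_s}{d^2}\,2^j. \tag{6}$$

Combine (5) and (6), divide by $2^j$, and sum over the $2d_s$ rounds $j$. Each $a_i$ appears with total coefficient less than 2, so
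$$\sum_ia_i\ge\frac{80\,d_s^2}{d^2}\exp(5(s-1))=5\Big(\frac{\exp(5)}{16}\Big)^{s-1}\ge5\cdot9^{s-1}\ge5s. \tag{7}$$
This proves the claim.

Finally, take $s=S$. Since $a_i\le1$, the left side of (7) is at most $2d_S=2\cdot4^S$. For $S\ge2$ this is less than $5\cdot9^{S-1}$, a contradiction. ∎

*Proof of Theorem 4.1.* In the first example of Section 3.1, every request can receive bandwidth 1, while the algorithm puts $\lfloor\log m\rfloor+1$ requests on one unit edge. Hence $\gamma\ge\log m$. If $U$ requests share a single unit edge, the $k$th largest bandwidth must be at least $1/(\gamma k)$. This gives the known bound $\gamma\ge\sum_{k\le U}1/k$ [10]. These two bounds prove both assertions when $\ell=\min\{\log L,\log U\}$ is below an absolute constant.

Otherwise, let $d$ be the largest power of 16 not exceeding $\ell/34$, and let $\lambda=\lfloor(\log U)/d\rfloor$. Lemma 4.3 gives $\gamma=\Omega(\ell\log U)$ for fixed routes. This proves the second assertion, and also the first when $U\ge L$. When $U<L$, apply Lemma 4.2 with $K=\lfloor\frac12\log U\rfloor$ and $d=\lfloor\frac12\log L\rfloor$. ∎
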